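\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.15in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\argmin}{argmin}

\begin{document}

\title{Noncoercive Equilibrium Problems via Nested Sets\\[4pt]
\large A Short Proof of an Existence Theorem in Infinite Dimensional Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the existence theorem of Fakhar,
Hajisharifi and Soltani for noncoercive and noncontinuous equilibrium problems.
The proof has no case distinction, and its only tool is Cantor's intersection
principle, applied once. It also shows that the feasible set need not be closed
and that the asymptotic condition can be strictly weakened. As an application,
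we show that for minimization problems the weakened condition is necessary as
well as sufficient.

\medskip\noindent
\textbf{Keywords} Equilibrium problem $\cdot$ Asymptotic cone $\cdot$ Nested sets
\end{abstract}

\section{Introduction}

Given a nonempty subset $K$ of a real normed space $X$ and a bifunction
$\psi:K\times K\to\mathbb R$, consider the equilibrium problem
\[
(EP)\qquad \text{find } \bar x\in K \text{ with } \psi(\bar x,y)\ge 0
\text{ for every } y\in K,
\]
and write $S(\psi,K)$ for its solution set. The problem originates in Fan's
minimax inequality \cite{Fan} and was put in this form by Blum and Oettli
\cite{BO}. It includes minimization problems and variational inequalities.

When $K$ is unbounded and no coercivity is available, one usually solves the
problem on the truncations $K_n:=\{x\in K:\|x\|\le n\}$ and studies the
directions in which these solutions can escape. Recession methods were developed
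for minimization by Baiocchi, Buttazzo, Gastaldi and Tomarelli \cite{BBGT}, and
for $(EP)$ by Flores-Baz\'an \cite{FB}; see also \cite[Section 5]{CG}. In this
line of work, Fakhar, Hajisharifi and Soltani obtained the following theorem,
which requires no convexity. Its notation is recalled in Sections
\ref{sec:prel}--\ref{sec:exist}.

\begin{theorem}[{\cite[Theorem 2]{FHS}}]\label{thm:FHS}
Suppose that $(H_\sigma)$ holds, $K$ is nonempty and $\sigma$-closed, $\psi$
satisfies $(K_\sigma)$, every $S(\psi,K_n)$ is nonempty and $\sigma$-closed, and
$R^E_\sigma\subseteq\{0\}$. Then $S(\psi,K)\ne\emptyset$ and
$(S(\psi,K))^\infty_\sigma=\{0\}$.
\end{theorem}

The only earlier proof known to us is the one in \cite{FHS}. It follows a
sequence $x_n\in S(\psi,K_n)$ and a second sequence $(w_k)$ supplied by
$(K_\sigma)$, and it has three cases: $(x_n)$ has a $\sigma$-convergent
subsequence; $(x_n)$ escapes to infinity and $(w_k)$ has a bounded subsequence;
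both sequences escape. Each of the first two cases needs a passage to the limit,
and a further argument with sequences treats the asymptotic cone.

We work instead with the decreasing sets
\[
F_n:=\{x\in K:\psi(x,y)\ge 0\ \text{ for all } y\in K_n\},
\]
in which $y$ is truncated but $x$ is not. If $(EP)$ has no solution, Cantor's
principle forces the whole of $F_n$ to move off to infinity. This controls both
sequences at once, so the first two cases disappear. The assertion about the
asymptotic cone becomes an inclusion of sets.

Treating existence as a question about nested sets and their asymptotic
directions is a known idea. Bertsekas and Tseng \cite{BT} developed it for closed
subsets of $\mathbb R^n$. Our sets $F_n$ need not be closed, and the identity
\eqref{eq:key} below supplies the closedness that is needed. The final
contradiction, drawn from the limit of $w_k/\|w_k\|$, is that of the third case
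in \cite{FHS}. We use the definitions of \cite{FHS}, but no result from any of
these papers.

Section \ref{sec:prel} fixes the setting. Section \ref{sec:asym} recalls the
generalized asymptotic function and replaces $R^E_\sigma$ by a smaller set.
Section \ref{sec:exist} contains the proof, followed by examples which show that
each hypothesis it uses is needed. Section \ref{sec:opt} deals with minimization
problems.

\section{Preliminaries}\label{sec:prel}

Throughout, $\sigma$ is a Hausdorff topology on $X$ that is coarser than the norm
topology, and $\mathbb N=\{1,2,\dots\}$. Boundedness always refers to the norm.
For $A\subseteq K$ we put
$S(\psi,A):=\{x\in A:\psi(x,y)\ge0 \text{ for all } y\in A\}$.

\medskip\noindent
\textbf{Assumption $(H_\sigma)$} Every bounded sequence in $X$ has a
$\sigma$-convergent subsequence.

\begin{remark}\label{rem:H}
This is the form in which $(H_\sigma)$ is applied in the proof of
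\cite[Theorem 2]{FHS}. In that paper it is worded as sequential
$\sigma$-compactness of the closed unit ball. That wording implies ours whenever
the dilations $x\mapsto tx$ are $\sigma$-continuous, and hence for every vector
topology, including the norm, weak and weak$^*$ topologies. If $\sigma$ is
unrelated to the linear structure and only the unit ball is assumed sequentially
compact, Theorem \ref{thm:FHS} is false; see Example \ref{ex:sharp}(iv).
\end{remark}

The $\sigma$-asymptotic cone of a set $A\subseteq X$ is
\[
A^\infty_\sigma:=\{u\in X:\ a_k/t_k\xrightarrow{\sigma}u
\text{ for some } (a_k)\subseteq A \text{ and } t_k\to+\infty\}.
\]
It increases with $A$. It contains $0$ when $A\neq\emptyset$, because $a/k\to0$
for $a\in A$.

The following classical fact is our only tool.

\begin{proposition}[Cantor's principle]\label{prop:cantor}
Under $(H_\sigma)$, a decreasing sequence $(C_n)$ of nonempty, bounded and
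sequentially $\sigma$-closed sets has a common point.
\end{proposition}

\begin{proof}
Choose $c_n\in C_n$ and take a $\sigma$-convergent subsequence. Every $C_n$
contains a tail of it, and therefore its limit.
\end{proof}

\section{The Generalized Asymptotic Function}\label{sec:asym}

The next notion, from \cite{FHS}, extends the $qx$-asymptotic function of
Hadjisavvas, Lara and Mart\'inez-Legaz \cite{HLM}.

\begin{definition}
For $f:K\to\mathbb R$ and $\lambda\in\mathbb R$, let
$[f\le\lambda]:=\{x\in K:f(x)\le\lambda\}$. The $\sigma g$-asymptotic function of
$f$ is
\[
f^{\sigma g}(u):=\inf\{\lambda\in\mathbb R: u\in[f\le\lambda]^\infty_\sigma\},
\qquad u\in X.
\]
\end{definition}

The set that appears in Theorem \ref{thm:FHS} is
\[
R^E_\sigma:=\{u\in K^\infty_\sigma:(-\psi(\cdot,y))^{\sigma g}(u)\le0
\text{ for all } y\in K\}.
\]
We shall work directly with level sets. Put
\[
L(y):=\{x\in K:\psi(x,y)\ge0\},\qquad
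R_\sigma:=\bigcap_{y\in K}(L(y))^\infty_\sigma .
\]
Since $L(y)=[-\psi(\cdot,y)\le0]\subseteq K$, every $u\in(L(y))^\infty_\sigma$
lies in $K^\infty_\sigma$, and $\lambda=0$ is admissible in the infimum that
defines $(-\psi(\cdot,y))^{\sigma g}(u)$. Hence
\begin{equation}\label{eq:R}
R_\sigma\subseteq R^E_\sigma .
\end{equation}

\section{Existence Results}\label{sec:exist}

One more definition from \cite{FHS} is needed.

\begin{definition}
The bifunction $\psi$ satisfies condition $(K_\sigma)$ if the following holds.
Whenever $x_n\in S(\psi,K_n)$ for all $n$ and $(x_n)$ is unbounded, there are
indices $n_1<n_2<\cdots$, points $w_k\in K\setminus\{0\}$ and a vector
$d\in K^\infty_\sigma\setminus\{0\}$ such that
\begin{equation}\label{eq:K}
\frac{w_k}{\|w_k\|}\xrightarrow{\sigma}d
\qquad\text{and}\qquad
\psi(w_k,y)\ge\psi(x_{n_k},y)\quad(k\in\mathbb N,\ y\in K_{n_k}).
\end{equation}
\end{definition}

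We can now state the main result. It contains Theorem \ref{thm:FHS}, by
\eqref{eq:R} and because $\sigma$-closed sets are sequentially $\sigma$-closed.

\begin{theorem}\label{thm:main}
Suppose that $(H_\sigma)$ holds, $K\subseteq X$ is nonempty, $\psi$ satisfies
$(K_\sigma)$, every $S(\psi,K_n)$ is nonempty and sequentially $\sigma$-closed in
$X$, and $R_\sigma\subseteq\{0\}$. Then $S(\psi,K)\ne\emptyset$ and
$(S(\psi,K))^\infty_\sigma=\{0\}$.
\end{theorem}

\begin{proof}
The sets $F_n=\bigcap_{y\in K_n}L(y)$ decrease to $S:=S(\psi,K)$, and
$S(\psi,K_n)=K_n\cap F_n$. Suppose that $S=\emptyset$. For fixed $m$, the sets
\begin{equation}\label{eq:key}
K_m\cap F_n=S(\psi,K_m)\cap S(\psi,K_n),\qquad n\ge m,
\end{equation}
are bounded and sequentially $\sigma$-closed, and they decrease to $\emptyset$.
By Cantor's principle they are empty for large $n$. As $m$ is arbitrary,
\begin{equation}\label{eq:escape}
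\inf_{x\in F_n}\|x\|\longrightarrow+\infty .
\end{equation}
Choose $x_n\in S(\psi,K_n)\subseteq F_n$. This sequence is unbounded by
\eqref{eq:escape}, so $(K_\sigma)$ applies, and the inequality in \eqref{eq:K}
gives $w_k\in F_{n_k}$. Thus every $L(y)$ contains a tail of $(w_k)$, and
$\|w_k\|\to+\infty$ by \eqref{eq:escape}. The limit in \eqref{eq:K} now yields
$0\ne d\in R_\sigma$, a contradiction.

So $S\neq\emptyset$. Since $S\subseteq L(y)$ for all $y\in K$, we get
$0\in S^\infty_\sigma\subseteq R_\sigma\subseteq\{0\}$.
\end{proof}

Apart from the solvability of the truncated problems, the existence proof uses
four hypotheses, each at a single point. One construction shows that none of them
can be dropped, even from Theorem \ref{thm:FHS}.

\begin{example}\label{ex:sharp}
Let $K=X$, and let $A=\{a_j:j\in\mathbb N\}$ consist of distinct points with
$\|a_j\|\le j$. Define
\[
\psi(x,y)=\begin{cases}
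0,& x=a_j \text{ for some } j\ge\|y\|,\\
-1,&\text{otherwise.}
\end{cases}
\]
Then $F_n=\{a_j:j\ge n\}$. Hence $a_n\in S(\psi,K_n)$ for all $n$, but
$S(\psi,K)=\emptyset$. Also $R^E_\sigma\subseteq A^\infty_\sigma$, because
$[-\psi(\cdot,y)\le\lambda]\subseteq A$ for $\lambda<1$. In particular, if $A$ is
bounded, then $R^E_\sigma\subseteq\{0\}$ and $(K_\sigma)$ holds vacuously. Below,
$\mathbb R$ carries its usual topology and $(e_j)$ is the standard basis of
$\ell_2$.
\begin{itemize}
\item[(i)] Let $X=\mathbb R$ and $a_j=1/j$. Every hypothesis holds except the
closedness of $S(\psi,K_n)$.

\item[(ii)] Let $X=\mathbb R$ and $a_j=j$. Then $S(\psi,K_n)=\{n\}$, and
$(K_\sigma)$ holds with $n_k=w_k=k$ and $d=1$. Only the asymptotic condition
fails.

\item[(iii)] Let $X=\ell_2$ with the weak topology, and let $a_j=je_j$. Then
$S(\psi,K_n)=\{ne_n\}$. Each coordinate is bounded on $A$, so
$A^\infty_\sigma=\{0\}$. Only $(K_\sigma)$ fails.

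\item[(iv)] Let $X=\ell_2$, $a_1=0$, and $a_j=2e_j$ for $j\ge2$. The set
$E=\{2e_j:j\ge2\}$ is norm closed. Let $\sigma$ be generated by $X\setminus E$
and the weakly open sets. This topology is Hausdorff and coarser than the norm
topology. The sets $S(\psi,K_1)=\{0\}$ and
\[
S(\psi,K_n)=E\cap\{e_1,\dots,e_{n-1}\}^\perp,\qquad n\ge2,
\]
are $\sigma$-closed, so only $(H_\sigma)$ fails. On the closed unit ball, which
misses $E$, the topology $\sigma$ agrees with the weak one. That ball is
therefore sequentially $\sigma$-compact, which proves the last assertion of
Remark \ref{rem:H}.
\end{itemize}
\end{example}

\section{Application in Optimization}\label{sec:opt}

For $f:K\to\mathbb R$ and $A\subseteq K$, let $\argmin(f,A)$ be the set of
minimizers of $f$ on $A$. The counterpart of $(K_\sigma)$ in \cite{FHS} is the
following condition.
\begin{itemize}
\item[$(K^m_\sigma)$] Whenever $x_n\in\argmin(f,K_n)$ for all $n$ and $(x_n)$ is
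unbounded, there are $n_1<n_2<\cdots$ and nonzero points
$w_k\in\argmin(f,K_{n_k})$ such that $w_k/\|w_k\|$ is $\sigma$-convergent to a
nonzero element of $K^\infty_\sigma$.
\end{itemize}
The asymptotic hypothesis of \cite[Theorem 3]{FHS} is statement (i) below.
Theorem \ref{thm:main} allows us to replace it by an exact condition.

\begin{theorem}\label{thm:min}
Suppose that $(H_\sigma)$ and $(K^m_\sigma)$ hold, and that every
$\argmin(f,K_n)$ is nonempty and sequentially $\sigma$-closed in $X$. Consider
the statements:
\begin{itemize}
\item[\rm(i)] $f^{\sigma g}(u)>f^{\sigma g}(0)$ for all
$u\in K^\infty_\sigma\setminus\{0\}$;
\item[\rm(ii)] $\bigcap_{y\in K}[f\le f(y)]^\infty_\sigma\subseteq\{0\}$;
\item[\rm(iii)] $\argmin(f,K)\neq\emptyset$ and
$(\argmin(f,K))^\infty_\sigma=\{0\}$.
\end{itemize}
Then {\rm(i)} implies {\rm(ii)}, and {\rm(ii)} is equivalent to {\rm(iii)}.
\end{theorem}

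\begin{proof}
Let $u$ belong to the intersection in (ii). Then $u\in K^\infty_\sigma$ and
$f^{\sigma g}(u)\le\inf_Kf\le f^{\sigma g}(0)$, where the second inequality holds
because $[f\le\lambda]=\emptyset$ for $\lambda<\inf_Kf$. So (i) implies (ii).

Put $\psi(x,y)=f(y)-f(x)$. Then $S(\psi,A)=\argmin(f,A)$ and $L(y)=[f\le f(y)]$.
Condition $(K^m_\sigma)$ gives $(K_\sigma)$, since $f(w_k)=f(x_{n_k})$. Hence
(ii) implies (iii) by Theorem \ref{thm:main}. Conversely, if $y$ is a minimizer,
then $[f\le f(y)]=\argmin(f,K)$, so (iii) implies (ii).
\end{proof}

The last example shows that our asymptotic condition is strictly weaker than that
of \cite{FHS}, already on the real line.

\begin{example}
Let $K=X=\mathbb R$, $f(x)=x^2e^{-x^2}$ and $\psi(x,y)=f(y)-f(x)$. Then
$S(\psi,K_n)=L(0)=\{0\}$ for all $n$. Thus $R_\sigma=\{0\}$, and Theorems
\ref{thm:main} and \ref{thm:min} apply. On the other hand, for every $\lambda>0$
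the set $[f\le\lambda]$ has bounded complement, and it is contained in
$[-\psi(\cdot,y)\le\lambda]$ for all $y$. Hence $f^{\sigma g}\equiv0$ and
$R^E_\sigma=\mathbb R$. So statement (i) of Theorem \ref{thm:min} fails, and
Theorem \ref{thm:FHS} does not apply.
\end{example}

\begin{thebibliography}{9}

\bibitem{BBGT} Baiocchi, C., Buttazzo, G., Gastaldi, F., Tomarelli, F.: General
existence theorems for unilateral problems in continuum mechanics. Arch. Rational
Mech. Anal. \textbf{100}, 149--189 (1988)

\bibitem{BT} Bertsekas, D.P., Tseng, P.: Set intersection theorems and existence
of optimal solutions. Math. Program. \textbf{110}, 287--314 (2007)

\bibitem{BO} Blum, E., Oettli, W.: From optimization and variational inequalities
to equilibrium problems. Math. Student \textbf{63}, 123--145 (1994)

\bibitem{CG} Cotrina, J., Garc\'ia, Y.: Existence results for equilibrium
problem. arXiv:1701.00152 (2017)

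\bibitem{FHS} Fakhar, F., Hajisharifi, H.R., Soltani, Z.: Noncoercive and
noncontinuous equilibrium problems (existence theorem in infinite dimensional
spaces). arXiv:2301.13759 (2023)

\bibitem{Fan} Fan, K.: A minimax inequality and applications. In: Shisha, O.
(ed.) Inequalities III, pp. 103--113. Academic Press, New York (1972)

\bibitem{FB} Flores-Baz\'an, F.: Existence theorems for generalized noncoercive
equilibrium problems: the quasi-convex case. SIAM J. Optim. \textbf{11}, 675--690
(2000)

\bibitem{HLM} Hadjisavvas, N., Lara, F., Mart\'inez-Legaz, J.E.: A quasiconvex
asymptotic function with applications in optimization. J. Optim. Theory Appl.
\textbf{180}, 170--186 (2019)

\end{thebibliography}

\end{document}
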